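# Hiding the Crowd: Optimal Coarse Correlated Equilibria of Mean Field Games over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moderator of a coarse correlated equilibrium cannot exclude a player who opts out. Her only leverage is that such a player does not know where the others will be. We ask how much this secrecy is worth, compared with the power to exclude, in flocking games on the line with short-range attraction. Over a horizon $T$, we prove that the moderator's optimal cost exceeds the cost under exclusion by $BT^{1/3}+\frac{\lambda^*}{3}\log T+O(1)$, where $\lambda^*$ is a Lagrange multiplier and $B$ is explicit. When $\lambda^*>0$, all optimal equilibria have the same limit on the scale $T^{2/3}$. The crowd stays together and follows a cycloid, whose random amplitude has an explicit U-shaped density. The best deviation follows the same cycloid, with an amplitude whose density is an inverted parabola. We obtain the same description for the lotteries of smallest external regret.

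**AMS 2020:** 91A16, 49N80, 91A24.

## 1. Introduction

Mean field games [15, 16] describe large symmetric populations of interacting players. Their usual solution concept is of Nash type. Coarse correlated equilibria (CCEs) [18] allow more coordination. A moderator announces a lottery over strategies, and each player chooses before the draw whether to follow it. A player who declines is not told the outcome.

Correlation was brought to discrete mean field games in [8, 19], and CCEs to continuous time in [6]. Explicit families of CCEs are known for linear-quadratic games [5] and for a stationary game of singular control [9]. Campi, Cannerozzi and Tzouanas [7] give the moderator a criterion of her own. They show by linear programming (LP) that an optimal CCE exists, and approximate it by a primal-dual scheme driven by the external regret. Beyond computations in parametric classes, these works do not describe what an optimal lottery looks like.

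The question of this paper is suggested by [7, Appendix C]. There a strict CCE of a flocking game is built by sending the whole population left or right on the toss of a coin. An outsider cannot follow, and pays the square of her distance from the crowd. This penalty is unbounded. If attraction has a short range, an outsider loses at most the benefit of company, and she recovers part of it whenever she happens to meet the crowd. The best the moderator can hope for is then the position of a club owner, who can deny that benefit to non-members. *How close does secrecy come to exclusion, and how should the crowd be hidden?*

We answer both parts for an attraction kernel $w\ge0$ of total mass $\omega$, acting either towards the population mean or between pairs of players. Let $V_T$ be the value of the optimal CCE, and $V_T^{\rm ex}$ the value for a moderator who can exclude. Both are of order $T$. Our first result, Theorem 5.1, is
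$$
V_T-V_T^{\rm ex}=\frac{3(5+4\lambda^*)}{20}\Big(\frac{2\pi^2\omega^2 (s^*)^2}{3}\Big)^{1/3}T^{1/3}+\frac{\lambda^*}{3}\log T+O(1),\qquad s^*=\frac{\lambda^*}{1+\lambda^*}.
$$
Here $\lambda^*\geq 0$ is the multiplier of the participation constraint in a stationary problem. The two divergent terms depend on the model only through $\omega$ and $\lambda^*$. Theorem 4.1 gives a similar expansion for the smallest external regret, whose negativity is a hypothesis of the learning theory in [7].

Our second result, Theorem 6.1, identifies the optimal lotteries when $\lambda^*>0$. On the scale $T^{2/3}$ the crowd is a point. It moves along $U\mathsf r(t/T)$, where $\mathsf r$ is half an arch of a cycloid. The best deviation moves along $Y\mathsf r(t/T)$. The amplitudes $U$ and $Y$ take values in $[-1,1]$, with densities
$$
\tfrac14\big(2-s^*+3s^*u^2\big)\qquad\text{and}\qquad\tfrac34(1-u^2).
$$
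Thus the moderator favours distant locations, which are expensive to search, while the outsider mostly stays near the starting point.

The exponents come from a simple balance. Randomizing the position of the crowd over a length $L$ costs about $L^2/T$, and leaves about $T/L$ to an outsider. The proof makes this exact up to a bounded error. We exhibit a lottery that is good against every deviation, and a deviation that is good against every flow. The second step must cover crowds that split, deform or disperse, and this needs a sharp bound on the terminal entropy.

Several ingredients come from elsewhere. An inverted parabola of width $t^{2/3}$, and the Kepler-type equation for its width, describe Nash equilibria with *repulsive* interactions in the work of Bonnemain, Gobron and Ullmo [3, 4]. Self-similar solutions of this kind are studied rigorously by Cardaliaguet, Munoz and Porretta [10]. In our problem the interaction is attractive, and the parabola is the law of the deviating player. The description of a cohesive crowd by a Schrödinger ground state is developed in [21]. We also use the classical entropy decomposition of the control cost [13] and localization arguments from [11, 17]. The underlying hide-and-seek problem resembles the flaming datum problem, in which a target with limited energy flees from a known point; Hohzaki and Washburn [14] bound the value of that game. To our knowledge, the expansions and the limit lottery are new. As in [7], the state is one-dimensional, and the balance above is specific to that case.

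### Structure of the paper

Section 2 gives the assumptions, and Section 3 sets up the two optimization problems. Section 4 expands the value of the Lagrangian. Section 5 deduces the value of the optimal CCE, and Section 6 its limit shape. Section 7 contains examples. Appendix A proves the facts we need about stationary crowds.

## 2. Assumptions

Let $T\ge2$. A player's state follows $dX_t=a_t\,dt+dW_t$, with $X_0\sim m_0^*$ and actions in $A=[-\bar a,\bar a]$. For $\mu\in\mathcal P_2(\mathbb R)$ with mean $\bar\mu$, set
$$
\mu^\circ:=\delta_{\bar\mu}\quad\text{in model (C)},\qquad\qquad \mu^\circ:=\mu\quad\text{in model (P)}.
$$
All results hold in both models. The running costs of the player and of the moderator are
$$
f(x,\mu,a)=\tfrac12a^2-(w*\mu^\circ)(x),\qquad f^0(x,\mu,a)=\tfrac12a^2-(w^0*\mu^\circ)(x).
$$
There are no terminal costs.

**Assumptions 2.1.**

- **(H1)** The kernels $w$ and $w^0$ are even, Lipschitz and $O(|x|^{-4})$ at infinity. Moreover $w\geq0$, $\omega:=\int w>0$ and $\int w^0>0$.
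- **(H2)** $\bar a\geq3\sqrt M$, where $M:=\max(\|w\|_\infty,\|w^0\|_\infty)$.
- **(H3)** The law $m_0^*$ is centred, has a finite moment of some order greater than $2$, and has a density of finite entropy.

Some comments are in order.

- Model (C) is the flocking game of [7, Section 8.1], with $-w(x-\bar\mu)$ in place of $\frac12(x-\bar\mu)^2$. It satisfies the standing assumptions of [7]. Model (P) is its pairwise counterpart.
- In Sections 4–6 we use only four properties of the map $\mu\mapsto\mu^\circ$. It commutes with translations, preserves the mean, does not increase the second moment, and is $1$-Lipschitz for the Wasserstein distance $\mathcal W_1$.
- The kernel $w^0$ may change sign. The moderator may therefore want a tighter crowd than the players do, or one with fewer close contacts.

We identify measures with their densities and write
$$
\langle\varphi,\mu\rangle=\int\varphi\,d\mu,\qquad \mathrm{Ent}(\mu)=\int\mu\log\mu,\qquad I(\mu)=4\int\big((\sqrt\mu)'\big)^2.
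$$
Unless stated otherwise, the positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $w,w^0,\bar a,m_0^*$.

## 3. The Moderator's Problem and the Exclusion Benchmark

### 3.1. Linear programming formulation

Let $\mathcal R$ be the set of flows $m=(m_t)_{t\le T}$ of laws on $\mathbb R\times A$ that satisfy the martingale constraint of [7, Definition 4.1]. Write $\mu^m_t$ for the state marginal, and $\alpha^m_t(x)$ for the conditional mean of the action. The constraint says that $\mu=\mu^m$ has a continuous version with $\mu_0=m_0^*$ which solves
$$
\partial_t\mu+\partial_x(\alpha\mu)=\tfrac12\partial_{xx}\mu,\qquad \alpha=\alpha^m. \tag{3.1}
$$
The set $\mathcal R$ is convex, compact and metrizable [7, 12]. The laws $\mu_t^m$ are the marginals of the unique solution of $dX_t=\alpha^m_t(X_t)dt+dW_t$, by [12, Theorem C.6] and [22]. The flow $\delta_{\alpha_t^m(x)}(da)\mu^m_t(dx)$ also belongs to $\mathcal R$. We call it the *Markov projection* of $m$.

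For $s\in[0,1]$ let $w_s=(1-s)w^0+sw$. For $m,\kappa\in\mathcal R$ define
$$
K(m)=\frac12\int_0^T\!\!\int a^2\,dm_t\,dt,\qquad G(m,\kappa)=\int_0^T\langle w*(\mu_t^m)^\circ,\mu_t^\kappa\rangle\,dt,
$$
$$
P_s(m)=K(m)-\int_0^T\langle w_s*(\mu_t^m)^\circ,\mu_t^m\rangle\,dt .
$$
The curves $\mu^m$ are equicontinuous in $\mathcal W_1$ and have bounded second moments. Convergence in $\mathcal R$ therefore implies their uniform convergence, and the three functionals are continuous.

A *lottery* is a measure $\rho\in\mathcal P(\mathcal R)$. It costs $\Gamma^0(\rho)=\int P_0\,d\rho$ to the moderator, and $\Gamma[\rho]=\int P_1\,d\rho$ to a player who follows it. Its external regret [7, Definition 6.1] is
$$
\mathcal{ER}(\rho)=\Gamma[\rho]+\max_{\kappa\in\mathcal R}\Big(\int G(m,\kappa)\rho(dm)-K(\kappa)\Big).
$$
A maximizer is called a *best deviation*. The lottery is an *LP-CCE* if $\mathcal{ER}(\rho)\le0$.

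**Definition 3.1.** The moderator's value and the exclusion value are
$$
V_T=\inf\{\Gamma^0(\rho):\mathcal{ER}(\rho)\le0\},\qquad V_T^{\rm ex}=\inf\{\Gamma^0(\rho):\Gamma[\rho]\le0\}.
$$

An excluded player would pay $K(\kappa)$, whose minimum is $0$. This explains the second constraint. Since $G\geq0$, we have $V_T^{\rm ex}\le V_T$.

**Remark 3.1.** In model (C), $V_T$ is also the optimal value over mean-field CCEs in the probabilistic sense, by [7, Theorem 5.2 and Proposition 5.2]. As in that paper, a deviating player observes only her own initial state and noise. In particular, she does not observe her running cost.

We normalize the Lagrangian of [7, Section 6.1] by writing the multiplier as $\lambda=s/(1-s)$. Set
$$
\mathcal L_s(m,\kappa)=P_s(m)+sG(m,\kappa)-sK(\kappa),
$$
$$
D_T(s)=\min_\rho\big[(1-s)\Gamma^0(\rho)+s\,\mathcal{ER}(\rho)\big]=\min_\rho\max_\kappa\int\mathcal L_s(m,\kappa)\rho(dm). \tag{3.2}
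$$
In particular, $-D_T(1)=-\min\mathcal{ER}$ is the largest fee that a moderator could charge for her recommendation.

### 3.2. Stationary crowds

Holding a population in a fixed law $\mu$ requires the drift $\mu'/(2\mu)$, at a cost of $I(\mu)/8$ per unit time. Accordingly, define
$$
\mathcal F_s(\mu)=\tfrac18I(\mu)-\langle w_s*\mu^\circ,\mu\rangle,\qquad e(s)=\inf_{\mu\in\mathcal P_2(\mathbb R)}\mathcal F_s(\mu),
$$
$$
\Lambda(\lambda)=\inf_\mu\big(\mathcal F_0+\lambda\mathcal F_1\big)(\mu)=(1+\lambda)\,e\Big(\frac{\lambda}{1+\lambda}\Big),\qquad\lambda\geq0 .
$$
The next two statements are proved in Appendix A.

**Proposition 3.1.** *There is a constant $C_0$ such that the following hold for every $s\in[0,1]$.*

1. *$-M\le e(s)\le-1/C_0$.*
2. *For every $\mu\in\mathcal P_2(\mathbb R)$ and $r>0$,*
$$
(\mu\otimes\mu)(|x-x'|>r)\le C_0\big(\mathcal F_s(\mu)-e(s)+1/r\big). \tag{3.3}
$$
3. *$\mathcal F_s$ has a centred minimizer $\phi_s$, even in model (C), with $0<\phi_s(x)\le Ce^{-c|x|}$. The function $g_s=\phi_s'/(2\phi_s)$ is Lipschitz, and $|g_s|\le\sqrt{8M}$.*

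**Lemma 3.1.** *The function $\Lambda$ has a unique maximizer $\lambda^*\in[0,\infty)$, and*
$$
\Lambda(\lambda)\le\Lambda(\lambda^*)-c\min\big(|\lambda-\lambda^*|^2,|\lambda-\lambda^*|\big),\qquad\lambda\ge0 .
$$

Thus $\lambda^*>0$ exactly when $\Lambda(\lambda^*)>e(0)$, that is, when the need to keep the players willing raises the moderator's stationary cost.

## 4. Expansion of the Lagrangian Value

This section proves the estimate on which the rest of the paper depends.

**Theorem 4.1.** *Uniformly in $s\in[0,1]$ and $T\geq2$,*
$$
D_T(s)=e(s)T+\frac{3(5-s)}{20}\Big(\frac{2\pi^2\omega^2s^2}{3}\Big)^{1/3}T^{1/3}+\frac s3\log T+O(1), \tag{4.1}
$$
$$
\min_{m\in\mathcal R}P_s(m)=e(s)T+O(1). \tag{4.2}
$$

We first introduce a radius $R(t)$ and a quadratic functional $N$ attached to it. Proposition 4.1 compares the cost of an arbitrary flow with $N$. Lemma 4.2 computes the costs of crowds that travel along multiples of $R$. We then bound the interaction $G$ from above and from below by expressions containing $N$, which cancels.

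For fixed $T$, the left-hand sides and the main terms in (4.1)–(4.2) are continuous in $s$. We may therefore assume $s>0$.

### 4.1. The cycloid

Define $\mathsf r:[0,1]\to[0,1]$ by
$$
\mathsf r\Big(\frac{\theta-\sin\theta}{\pi}\Big)=\frac{1-\cos\theta}{2},\qquad 0\le\theta\le\pi .
$$
Differentiation gives $(\mathsf r')^2=\frac{\pi^2}{4}(1/\mathsf r-1)$. The function $\mathsf r$ is increasing and concave, and
$$
\mathsf r''=-\frac{\pi^2}{8\mathsf r^2},\qquad \mathsf r'(1)=0,\qquad\int_0^1\frac{d\tau}{\mathsf r(\tau)}=2,\qquad\mathsf r(\tau)\asymp\tau^{2/3}.
$$
For a constant $t_0\geq1$, set
$$
L(s,T)=\Big(\frac{12s\omega T^2}{\pi^2}\Big)^{1/3},\qquad R(t)=L(s,T+t_0)\,\mathsf r\Big(\frac{t+t_0}{T+t_0}\Big).
$$
Then $R(t)\asymp s^{1/3}(t+t_0)^{2/3}$, with constants independent of $t_0$. Concavity gives $0\le\dot R\le R/(t+t_0)$. We fix $t_0\geq4C_0$, independently of $s$ and $T$, so large that $\dot R\le\varepsilon:=\sqrt M/20$. Put
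$$
\beta=\frac{\dot R}R,\qquad\eta=-\frac{\ddot R}{R}=\frac{3s\omega}{2R^3},\qquad J=s\omega\int_0^T\frac{dt}{R(t)} .
$$
The properties of $\mathsf r$ give
$$
\dot\beta+\beta^2=-\eta,\qquad\beta(T)=0,\qquad\int_0^T\!\beta\,dt=\tfrac23\log T+O(1),\qquad\int_0^T\!\eta\,dt=O(1), \tag{4.3}
$$
$$
J=\Big(\frac{2\pi^2\omega^2s^2T}{3}\Big)^{1/3}+O(1),\qquad\int_0^T\dot R^2dt=\tfrac32J+O(1). \tag{4.4}
$$
The last identity is an integration by parts.

### 4.2. Estimates valid for every flow

We use the following classical identity; see [13].

**Lemma 4.1.** *Let $(\mu_t)$ be a continuous flow of probability measures solving (3.1) with bounded $\alpha$. Suppose that $\mu_0$ has finite entropy and variance. Then $\int_0^TI(\mu_t)dt<\infty$, the velocity $v=\alpha-\partial_x\mu/(2\mu)$ satisfies $\partial_t\mu+\partial_x(v\mu)=0$, and*
$$
\frac12\int_0^T\!\langle\alpha_t^2,\mu_t\rangle dt=\frac12\int_0^T\!\langle v_t^2,\mu_t\rangle dt+\frac18\int_0^T\!I(\mu_t)dt+\frac12\big(\mathrm{Ent}(\mu_T)-\mathrm{Ent}(\mu_0)\big).
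$$

*Proof.* Finiteness of $\int I(\mu_t)dt$ is proved in [2, Section 7.4]. The continuity equation is a rewriting of (3.1). The chain rule for the entropy [1, Sections 10.1.2 and 10.4] gives $\mathrm{Ent}(\mu_T)-\mathrm{Ent}(\mu_0)=\iint v\,\partial_x\mu\,dx\,dt$. Now expand the square of $\alpha=v+\partial_x\mu/(2\mu)$. ∎

For $m\in\mathcal R$, with $\mu=\mu^m$ and $v$ as above, write
$$
\tilde v_t(x)=v_t(x)-\beta(t)x,\qquad\zeta_t=\mathcal F_s(\mu_t)-e(s)\geq0 .
$$
Let $\|\tilde v_t\|$ be the norm in $L^2(\mu_t)$. We introduce three nonnegative quantities:
$$
N(m)=\frac12\int_0^T\!\eta\,\langle x^2,\mu_t\rangle dt,\qquad Q(m)=\frac12\int_0^T\!\!\int(a-\beta x)^2dm_t\,dt,\qquad S(m)=\int_0^T\!\Big(\zeta_t+\frac12\|\tilde v_t\|^2\Big)dt .
$$

**Proposition 4.1.** *For every $m\in\mathcal R$,*
$$
K(m)=N(m)+Q(m)-\tfrac13\log T+O(1), \tag{4.5}
$$
$$
P_s(m)\geq e(s)T+N(m)+\tfrac12S(m)-C. \tag{4.6}
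$$

*Proof.* **Step 1.** Let $\varphi(t,x)=\frac12\beta(t)x^2$. By (4.3), for every real $a$,
$$
\tfrac12a^2-\tfrac12\eta x^2=\tfrac12(a-\beta x)^2+\partial_t\varphi+a\,\partial_x\varphi . \tag{4.7}
$$
Integrate this against $m_t\,dt$. The martingale constraint extends to $\varphi$ because second moments are bounded. Hence the last two terms contribute $-\langle\varphi(0,\cdot),m_0^*\rangle-\frac12\int\beta\,dt$. This proves (4.5).

Next take $a=v_t(x)$ in (4.7) and use the continuity equation. We get
$$
\frac12\int_0^T\langle v_t^2,\mu_t\rangle dt=N(m)+\frac12\int_0^T\|\tilde v_t\|^2dt+O(1).
$$
Jensen's inequality gives $K(m)\geq\frac12\int\langle\alpha_t^2,\mu_t\rangle dt$. By Lemma 4.1,
$$
P_s(m)\geq e(s)T+N(m)+S(m)+\tfrac12\mathrm{Ent}(\mu_T)-C .
$$
It remains to prove that
$$
-\mathrm{Ent}(\mu_T)\le S(m)+C . \tag{4.8}
$$

**Step 2.** Let $\ell_t=t_0+T-t$ and $z=x-x'$. Set
$$
\Theta_t=\iint\log(1+z^2/\ell_t^2)\,d\mu_t\,d\mu_t,\qquad q_t=\iint\frac{z^2}{\ell_t^2+z^2}\,d\mu_t\,d\mu_t .
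$$
The relative entropy of $\mu_T$ with respect to the Cauchy law of centre $x'$ and scale $t_0$ is nonnegative. Averaging over $x'\sim\mu_T$ gives
$$
-\mathrm{Ent}(\mu_T)\le\log(\pi t_0)+\Theta_T .
$$
By (3.3),
$$
q_t=\int_0^\infty\frac{2r\ell_t^2}{(\ell_t^2+r^2)^2}\,(\mu_t\otimes\mu_t)(|z|>r)\,dr\le C_0(\zeta_t+2/\ell_t).
$$
The continuity equation, with $v=\beta x+\tilde v$, gives for almost every $t$
$$
\begin{aligned}
\dot\Theta_t&=2\Big(\beta+\frac1{\ell_t}\Big)q_t+\iint\frac{2z}{\ell_t^2+z^2}\big(\tilde v_t(x)-\tilde v_t(x')\big)d\mu_t\,d\mu_t\\
&\le2C_0\Big(\beta+\frac1{\ell_t}\Big)\Big(\zeta_t+\frac2{\ell_t}\Big)+\frac2{\ell_t}\|\tilde v_t\| .
\end{aligned}
$$
Since $\beta+1/\ell_t\le2/t_0$ and $t_0\geq4C_0$, we obtain
$$
\dot\Theta_t\le\zeta_t+\tfrac12\|\tilde v_t\|^2+C(\beta^2+\ell_t^{-2}).
$$
The last term has a bounded integral, and $\Theta_0\le C$. Hence $\Theta_T\le S(m)+C$, which proves (4.8). ∎

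### 4.3. Travelling crowds

Write $\phi=\phi_s$ and $g=g_s$. Let $\xi\sim m_0^*$, $Z_0\sim\phi$ and $W$ be independent. The solution of $dZ_t=g(Z_t)dt+dW_t$ has law $\phi$ at all times. For $|u|\le2$ set
$$
\Delta^u_0=\xi-Z_0-uR(0),\qquad\Delta_t^u=\operatorname{sign}(\Delta_0^u)\big(|\Delta_0^u|-\varepsilon t\big)_+,
$$
$$
X_t^u=uR(t)+Z_t+\Delta_t^u,\qquad a_t^u=u\dot R(t)+g(Z_t)+\dot\Delta^u_t .
$$
Then $X_0^u=\xi$, $dX^u_t=a^u_tdt+dW_t$, and $|a^u_t|\le\sqrt{8M}+3\varepsilon\le\bar a$. So $m_t^u=\mathrm{Law}(X_t^u,a_t^u)$ defines an element $m^u$ of $\mathcal R$, which is continuous in $u$. The correction $\Delta^u$ only adjusts the initial law, and
$$
\int_0^T\big(\mathbb E|\Delta_t^u|+\mathbb P(\Delta_t^u\neq0)\big)dt\le\frac{\mathbb E|\Delta_0^u|^2}{2\varepsilon}+\frac{\mathbb E|\Delta^u_0|}{\varepsilon}\le C. \tag{4.9}
$$

Let $h$ be a probability density supported in $[-2,2]$, and put $h_R(x)=R^{-1}h(x/R)$, with $R=R(t)$. We use $h$ in two ways:

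- the lottery $\rho^h$ is the law of $m^u$ when $u\sim h$;
- the deviation $\kappa^h$ is the Markov projection of $\int m^uh(u)du$.

The two densities that matter most are
$$
p_s(u)=\tfrac14(2-s+3su^2)\mathbf 1_{\{|u|\le1\}},\qquad k(u)=\tfrac34(1-u^2)_+ .
$$
Their second moments are $\frac13+\frac{2s}{15}$ and $\frac15$. We also call $h$ a *test density* if $h=\chi^2$ with $\chi\in C_c^\infty(-2,2)$.

**Lemma 4.2.** *For $|u|\le2$ and $m,\kappa\in\mathcal R$,*
$$
P_s(m^u)=e(s)T+\tfrac34Ju^2+O(1), \tag{4.10}
$$
$$
\int G(\cdot,\kappa)\,d\rho^h=\int_0^T\langle w*\phi^\circ*h_R,\mu_t^\kappa\rangle dt+O(1), \tag{4.11}
$$
$$
G(m,\kappa^h)=\int_0^T\langle w*\phi*h_R,(\mu_t^m)^\circ\rangle dt+O(1). \tag{4.12}
$$
*If $h=k$, or if $h$ is a test density, there is a constant $C_h$ such that*
$$
sK(\kappa^h)\le\tfrac34sJ\int u^2h(u)du-\tfrac s3\log T+C_h . \tag{4.13}
$$

*Proof.* The actions are bounded and the kernels are Lipschitz. By (4.9), dropping $\Delta^u$ changes the left-hand sides of (4.10)–(4.12) by $O(1)$. Without $\Delta^u$, the state law is the translate of $\phi$ by $uR(t)$. This gives (4.11), and also (4.12) because $w$ is even. For (4.10), use $\mathbb Eg(Z_t)=0$, $\frac12\mathbb Eg(Z_t)^2=\frac18I(\phi)$ and (4.4).

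For (4.13), let $U\sim h$ be independent of the other variables. Put $\hat X=UR+Z$ and $\hat a=U\dot R+g(Z)$. For any random pair $(X,a)$ in $\mathbb R\times A$,
$$
\tfrac12\mathbb E\big[\mathbb E[a|X]^2\big]=\sup_{b:\mathbb R\to A}\mathbb E\big[b(X)a-\tfrac12b(X)^2\big].
$$
The pairs $(X^U_t,a^U_t)$ and $(\hat X_t,\hat a_t)$ agree when $\Delta^U_t=0$. Hence (4.9) gives
$$
K(\kappa^h)=\frac12\int_0^T\mathbb E\big[\mathbb E[\hat a_t|\hat X_t]^2\big]dt+O(1).
$$
The law $\hat\mu_t=\phi*h_R$ of $\hat X_t$ solves (3.1) with drift
$$
\mathbb E[\hat a_t|\hat X_t=x]=\dot R\,\mathbb E[U|\hat X_t=x]+\frac{\partial_x\hat\mu_t}{2\hat\mu_t}(x).
$$
By Lemma 4.1 and Jensen's inequality,
$$
K(\kappa^h)\le\tfrac34J\,\mathbb EU^2+\frac18\int_0^TI(\hat\mu_t)dt+\frac12\big(\mathrm{Ent}(\hat\mu_T)-\mathrm{Ent}(\hat\mu_0)\big)+C .
$$
The variance of $\hat\mu_0$ is bounded, so $\mathrm{Ent}(\hat\mu_0)\geq-C$. Also
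$$
\mathrm{Ent}(\hat\mu_T)\le\log\frac{\|h\|_\infty}{R(T)}\le-\tfrac23\log T-\tfrac13\log s+C_h,
$$
and $s\log s$ is bounded. It now suffices to show
$$
I(\phi*h_R)\le C_hR^{-7/4}\qquad\text{for all }R>0, \tag{4.14}
$$
because $s\int_0^TR^{-7/4}dt\le Cs^{5/12}$.

Convolution does not increase $I$. This gives (4.14) for $R\le2$, since $I(\phi)\le32M$. It also gives (4.14) for test densities and $R\geq 2$, since $I(h_R)=I(h)/R^2$.

Finally let $h=k$ and $R\geq2$. Put $\tilde k=(k_R+R^{-2})\mathbf 1_{[-R,R]}$. Then $\tilde k\le C\big(k_R+k_R(\cdot-1)+k_R(\cdot+1)\big)$. Since $g$ is bounded, $\phi(\cdot\pm1)\le C\phi$, and so $\phi*\tilde k\le C\phi*k_R$. By the Cauchy–Schwarz inequality,
$$
I(\phi*k_R)\le C\int\frac{(\phi*k_R')^2}{\phi*\tilde k}\le C\int_{-R}^R\frac{(k_R')^2}{\tilde k}\le\frac C{R^2}\int_{-1}^1\frac{du}{1-u^2+1/R}\le\frac{C\log R}{R^2}.
$$
This proves (4.14). ∎

### 4.4. Proof of Theorem 4.1

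Estimate (4.2) follows from (4.6) and from (4.10) with $u=0$. By (4.4), statement (4.1) is equivalent to $D_T(s)=D^*+O(1)$, where
$$
D^*:=e(s)T+\Big(\frac34-\frac{3s}{20}\Big)J+\frac s3\log T .
$$

**Upper bound.** On the whole line, $p_s(u)\le\frac14(2-s+3su^2)$. The function $w*\phi^\circ$ is nonnegative and centred, with mass $\omega$ and bounded second moment. Therefore
$$
\big(w*\phi^\circ*(p_s)_R\big)(x)\le\frac{(2-s)\omega}{4R}+\frac\eta2(x^2+C).
$$
By (4.11) and (4.3),
$$
s\int G(\cdot,\kappa)\,d\rho^{p_s}\le\frac{2-s}4J+sN(\kappa)+C .
$$
Combine this with (4.5) for $\kappa$ and with (4.10). Since $\frac34\big(\frac13+\frac{2s}{15}\big)+\frac{2-s}4=\frac34-\frac{3s}{20}$, we obtain
$$
\int\mathcal L_s(m,\kappa)\,\rho^{p_s}(dm)\le D^*-sQ(\kappa)+C\qquad\text{for all }\kappa\in\mathcal R. \tag{4.15}
$$

**Lower bound.** On the whole line, $k(u)\geq\frac34(1-u^2)$. In the same way,
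$$
s\,(w*\phi*k_R)(x)\geq\frac{3s\omega}{4R}-\frac\eta2(x^2+C).
$$
Since $\langle x^2,\mu^\circ\rangle\le\langle x^2,\mu\rangle$, formula (4.12) gives $sG(m,\kappa^k)\geq\frac34J-N(m)-C$. With (4.6) and (4.13), this yields
$$
\mathcal L_s(m,\kappa^k)\geq D^*+\tfrac12S(m)-C\qquad\text{for all }m\in\mathcal R. \tag{4.16}
$$
Inserting (4.15) and (4.16) in (3.2) completes the proof. ∎

## 5. The Value of the Optimal CCE

By Theorem 4.1, $\min\mathcal{ER}=D_T(1)<0$ for large $T$. Thus the strict feasibility condition [7, Assumption 6.1] holds, and an optimal LP-CCE exists by compactness. We can now compare the two values of Definition 3.1. Set $s^*=\lambda^*/(1+\lambda^*)$ and
$$
B(\lambda)=\frac{3(5+4\lambda)}{20}\Big(\frac{2\pi^2\omega^2}3\Big)^{1/3}\Big(\frac\lambda{1+\lambda}\Big)^{2/3}.
$$

**Theorem 5.1.** *As $T\to\infty$,*
$$
V_T^{\rm ex}=\Lambda(\lambda^*)T+O(1),\qquad V_T=V_T^{\rm ex}+B(\lambda^*)T^{1/3}+\frac{\lambda^*}3\log T+O(1).
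$$
*Moreover, there is $s_T=s^*+O(T^{-1/2})$ such that every optimal LP-CCE attains the minimum in $D_T(s_T)$.*

*Proof.* On the compact convex set $\mathcal P(\mathcal R)$, the functional $\Gamma^0$ is affine and $\mathcal{ER}$ is convex. Both are continuous. Strict feasibility and Lagrange duality give, as in [7, Proposition 6.1],
$$
V_T=\max_{\lambda\geq0}\Psi_T(\lambda),\qquad\Psi_T(\lambda):=(1+\lambda)D_T\Big(\frac\lambda{1+\lambda}\Big).
$$
If $\lambda_T$ is a maximizer, then every optimal LP-CCE minimizes $\Gamma^0+\lambda_T\mathcal{ER}$. Theorem 4.1 gives
$$
\Psi_T(\lambda)=\Lambda(\lambda)T+B(\lambda)T^{1/3}+\frac\lambda3\log T+O(1+\lambda).
$$
Let $z=|\lambda-\lambda^*|$. We have $|B(\lambda)-B(\lambda^*)|\le C(z^{2/3}+z)$. By Lemma 3.1,
$$
\Psi_T(\lambda)-\Psi_T(\lambda^*)\le-cT\min(z^2,z)+CT^{1/3}(z^{2/3}+z)+C .
$$
For $z\geq1$ and large $T$, the right-hand side is negative. For $z\le1$, it is at most $-c\,Tz^2+2C(Tz^2)^{1/3}+C$. This expression is bounded above, and is negative when $Tz^2$ is large. Hence $V_T=\Psi_T(\lambda^*)+O(1)$ and $\lambda_T=\lambda^*+O(T^{-1/2})$. Take $s_T=\lambda_T/(1+\lambda_T)$.

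For the exclusion value, duality and (4.2) give
$$
V_T^{\rm ex}=\sup_{\lambda\geq0}\min_m(P_0+\lambda P_1)(m)=\sup_{\lambda\geq0}\big[\Lambda(\lambda)T+O(1+\lambda)\big].
$$
By Lemma 3.1 this equals $\Lambda(\lambda^*)T+O(1)$. ∎

## 6. Limit Shape of Optimal Lotteries

The terms $S$ and $Q$ in (4.15)–(4.16) were not needed for the value. They determine the shape of the optimizers.

**Theorem 6.1.** *Let $s_T\in(0,1]$ converge to $s>0$ as $T\to\infty$. Let $\rho_T$ attain the minimum in $D_T(s_T)$, and set $L_T=(12s\omega T^2/\pi^2)^{1/3}$.*

1. *The crowd stays together:*
$$
\int\sup_{t\le T}\big\langle|x-\bar\mu_t^m|,\mu^m_t\big\rangle\,\rho_T(dm)=O(\sqrt T).
$$
2. *Under $\rho_T$, the path $(\bar\mu^m_{\tau T}/L_T)_{\tau\in[0,1]}$ converges in law in $C([0,1])$ to $U\mathsf r$, where $U$ has density $p_s$.*
3. *The best deviation $\kappa_T$ against $\rho_T$ is unique. If $X$ is its state process, then $(X_{\tau T}/L_T)_{\tau\in[0,1]}$ converges in law in $C([0,1])$ to $Y\mathsf r$, where $Y$ has density $k$.*

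*If $\lambda^*>0$, these conclusions hold with $s=s^*$ for every choice of optimal LP-CCEs. They hold with $s=1$ for every choice of lotteries of smallest external regret.*

*Proof.* The last two sentences follow from Theorem 5.1 and from (3.2). We use the objects of Section 4 with parameter $s_T$. Constants may now depend on a lower bound for $s_T$, and on the density $h$ when one is present. In particular, $R(t)\asymp(1+t)^{2/3}$ and $J\asymp T^{1/3}$. Moreover $R(\tau T)/L_T\to\mathsf r(\tau)$ uniformly.

**Step 1: the saddle point.** Markov projection preserves $G(m,\cdot)$, and strictly lowers $K$ unless the action is already a function of $(t,x)$. So every best deviation is a feedback. The average of two best deviations is again one. Their state laws have positive densities for $t>0$, by Girsanov's theorem. The two feedbacks must therefore agree almost everywhere, which proves uniqueness.

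By the minimax theorem [20], some $\kappa$ satisfies $\mathcal L_{s_T}(m,\kappa)\geq D_T(s_T)$ for all $m$. Integrating against $\rho_T$ shows that $\kappa$ is a best deviation, so $\kappa=\kappa_T$. Thus
$$
\int\mathcal L_{s_T}(\cdot,\kappa)\,d\rho_T\le D_T(s_T)\le\mathcal L_{s_T}(m,\kappa_T)\qquad\text{for all }m,\kappa\in\mathcal R. \tag{6.1}
$$
Comparing with (4.15) and (4.16), we find
$$
\int S\,d\rho_T\le C,\qquad Q(\kappa_T)\le C. \tag{6.2}
$$

**Step 2: both sides follow multiples of $R$.** Fix $m\in\mathcal R$ and write $S=S(m)$. Let $\nu_t$ be the image of $\mu^m_t$ under $x\mapsto x/R(t)$. It solves a continuity equation whose velocity has norm $\|\tilde v_t\|/R(t)$ in $L^2(\nu_t)$. By [1, Theorem 8.3.1] and the Cauchy–Schwarz inequality,
$$
\mathcal W_2(\nu_t,\nu_{t'})\le C\sqrt S\,(1+t)^{-1/6},\qquad t\le t'\le T. \tag{6.3}
$$
In particular $\langle x^2,\nu_t\rangle\le C(1+S)$.

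Choose $t_1\in[T/2,T]$ with $\zeta_{t_1}\le2S/T$. By (3.3), two independent samples of $\mu^m_{t_1}$ are more than $\sqrt T$ apart with probability at most $C(1+S)T^{-1/2}$. The Cauchy–Schwarz inequality then gives
$$
\iint|x-x'|\,d\nu_{t_1}d\nu_{t_1}\le\frac{\sqrt T}{R(t_1)}+C(1+S)T^{-1/4}\le C(1+S)T^{-1/6}.
$$
Let $U_T=U_T(m)$ be the mean of $\nu_T$. Using (6.3) again,
$$
\mathcal W_1(\nu_t,\delta_{U_T})\le C(1+S)(1+t)^{-1/6}. \tag{6.4}
$$
Multiplying by $R(t)$ and using (6.2) proves part 1. It also shows that $\sup_t|\bar\mu^m_t-U_TR(t)|$ has mean $O(\sqrt T)$ under $\rho_T$. The variables $U_T$ are bounded in $L^2(\rho_T)$.

For the deviation, we have
$$
d\Big(\frac{X_t}{R(t)}\Big)=\frac{(\alpha^{\kappa_T}_t(X_t)-\beta X_t)\,dt+dW_t}{R(t)} .
$$
Put $Y_T=X_T/R(T)$. By (6.2) and the Cauchy–Schwarz and Doob inequalities,
$$
\Big\|\sup_{t\le t'\le T}\big|X_{t'}/R(t')-Y_T\big|\Big\|_{L^2}\le C(1+t)^{-1/6}. \tag{6.5}
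$$
So $Y_T$ is bounded in $L^2$. Summing over dyadic time intervals shows that $\sup_t|X_t-Y_TR(t)|$ is $O(\sqrt T)$ in $L^2$.

Since $\sqrt T=o(L_T)$, it remains to identify the subsequential limits in law $U$ and $Y$ of $U_T$ and $Y_T$. We shall use that, for Lipschitz $h$,
$$
\big|R\,(w*\phi*h_R)(x)-\omega h(x/R)\big|\le C/R, \tag{6.6}
$$
and likewise with $\phi^\circ$ in place of $\phi$. We also note that $\int_0^TR^{-1}(1+t)^{-1/6}dt=O(T^{1/6})$.

**Step 3: the law of $U$.** Let $h$ be $k$ or a test density. By (4.12), (6.6) and (6.4),
$$
s_T\int G(\cdot,\kappa^h)\,d\rho_T=J\,\mathbb Eh(U_T)+O(T^{1/6}).
$$
By (6.2) and (6.3), $\mathbb E\langle x^2,\nu_t\rangle\geq\mathbb EU_T^2-C(1+t)^{-1/6}$. Since $\frac12\eta R^2=\frac{3s_T\omega}{4R}$, it follows that
$$
\int N\,d\rho_T\geq\tfrac34J\,\mathbb EU_T^2-CT^{1/6}.
$$
Insert these two bounds, together with (4.6) and (4.13), in the first inequality of (6.1) with $\kappa=\kappa^h$. Divide by $J$ and pass to the limit. By Fatou's lemma,
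$$
\frac34\mathbb EU^2+\mathbb Eh(U)-\frac{3s}4\int u^2h(u)du\le\frac34-\frac{3s}{20}. \tag{6.7}
$$
Put $b=\frac34-\frac{3s}{20}-\frac34\mathbb EU^2$ and
$$
\sigma(du)=\big(b+\tfrac{3s}4u^2\big)du-\mathbb P(U\in du).
$$
Then (6.7) reads $\int h\,d\sigma\geq0$. As this holds for all test densities, $\sigma\geq0$ on $(-2,2)$. In particular, $U$ has no atoms there.

For $h=k$, inequality (6.7) becomes $\mathbb E\max(1,U^2)\le1$. Hence $|U|\le1$ almost surely, and equality holds: $\int k\,d\sigma=0$. Therefore $\sigma$ vanishes on $(-1,1)$. So $U$ has density $b+\frac{3s}4u^2$ on $[-1,1]$, and normalization forces $b=(2-s)/4$.

**Step 4: the law of $Y$.** Let $h$ be a test density. By (4.11), (6.6) and (6.5),
$$
s_T\int G(\cdot,\kappa_T)\,d\rho^h=J\,\mathbb Eh(Y_T)+O(T^{1/6}).
$$
By (4.5) and (6.5), $K(\kappa_T)\geq\frac34J\,\mathbb EY_T^2-CT^{1/6}$. Integrate the second inequality of (6.1) against $\rho^h$, use (4.10), and pass to the limit as before. This gives
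$$
\frac34\int u^2h(u)du+\mathbb Eh(Y)\geq\frac34r^2,\qquad r:=\sqrt{1+s\big(\mathbb EY^2-\tfrac15\big)} .
$$
Thus the law of $Y$ dominates $\frac34(r^2-u^2)_+du$ on $(-2,2)$. Its total mass is one, so $r\le1$. The domination also gives $\mathbb EY^2\geq r^5/5$. Consequently
$$
1-r^2=s\big(\tfrac15-\mathbb EY^2\big)\le\tfrac15(1-r^5)\le\tfrac12(1-r^2),
$$
and so $r=1$. The law of $Y$ dominates the probability density $k$, hence equals it. ∎

**Remark 6.1.** Suppose that $\lambda^*>0$. The limit law in part 2 has no atoms, so the number of signals needed by an optimal CCE tends to infinity with $T$. The limit path is not a straight line. Hence lotteries with mean flow $\bar\mu_t=tZ$, the tractable class of [5], are not optimal here for large $T$. On the other hand, (4.15) shows that a single real signal attains the Lagrangian value up to a bounded error.

## 7. Examples

### 7.1. Example 1: A utilitarian moderator

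Let $w^0=w$. Then $\Lambda(\lambda)=(1+\lambda)e(1)$ is decreasing, so $\lambda^*=0$. Theorem 5.1 and (4.2) give
$$
V_T=\min_mP_1(m)+O(1).
$$
In both models, the optimal CCE reaches the mean field control optimum up to a total loss that is bounded uniformly in the horizon.

### 7.2. Example 2: A moderator who values cohesion

In model (C), take $w=\operatorname{sech}^2$, so that $\omega=2$. Let $w^0=\gamma w$ with $\gamma>1$, and $\bar a\geq3\sqrt\gamma$. Define $n=n(s)\geq1$ by $\frac12n(n+1)=(1-s)\gamma+s$. The ground state of $-\frac12\partial_{xx}-w_s$ is $\operatorname{sech}^n$, so
$$
\phi_s\propto\operatorname{sech}^{2n},\qquad e(s)=-\frac{n^2}2,\qquad\Lambda'(\lambda)=\mathcal F_1(\phi_s)=\frac{n(n-4)}{2(2n+1)}.
$$
The players prefer $n=1$, and the tightest crowd they will accept has $n=4$. Hence $\lambda^*=(\gamma-10)_+/9$. The gap $V_T-V_T^{\rm ex}$ is bounded for $\gamma\le10$, and grows like $T^{1/3}$ for $\gamma>10$.

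For $\gamma=19$ we have $\lambda^*=1$, and
$$
V_T=-16\,T+\frac{27}{20}\Big(\frac{2\pi^2T}3\Big)^{1/3}+\frac13\log T+O(1).
$$
In every optimal CCE, the final position of the crowd is asymptotically distributed as $(12T^2/\pi^2)^{1/3}U$, where $U$ has density $\frac38(1+u^2)$ on $[-1,1]$. For any $\gamma$, the largest fee that the moderator could charge is
$$
-\min\mathcal{ER}=\frac T2-\frac65\Big(\frac{\pi^2T}3\Big)^{1/3}-\frac13\log T+O(1).
$$

## Appendix A. Stationary Crowds: Technical Results

We write $\mu=\psi^2$, so that $\frac18I(\mu)=\frac12\int(\psi')^2$. If $(\chi_j)$ is a locally finite Lipschitz family with $\sum_j\chi_j^2=1$, expanding the squares gives the IMS localization formula [11]:
$$
\int(\psi')^2=\sum_j\int\big((\chi_j\psi)'\big)^2-\int\sum_j(\chi_j')^2\,d\mu. \tag{A.1}
$$

**Proof of Proposition 3.1.**

*Part 1.* The lower bound is immediate. For a centred Gaussian law $\mu$ of variance $\ell^2$, we have $I(\mu)=\ell^{-2}$. As $\ell\to\infty$, the quantity $\ell\langle w_s*\mu^\circ,\mu\rangle$ converges to a positive multiple of $\int w_s$. Thus one large $\ell$ makes both $\mathcal F_0(\mu)$ and $\mathcal F_1(\mu)$ negative. The claim follows because $\mathcal F_s$ is affine in $s$.

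In model (C), translating $\mu$ to have mean zero shows that $e(s)$ is at least the bottom of the spectrum of $-\frac12\partial_{xx}-w_s$. That bottom is therefore negative. It is then a simple eigenvalue, with a positive, even and exponentially decaying eigenfunction. The square of this eigenfunction is centred, so it minimizes $\mathcal F_s$, and $e(s)$ equals the eigenvalue.

*Part 2.* We may assume that $I(\mu)<\infty$ and, after enlarging $C_0$, that $r$ is large.

In model (C), let $\bar\mu=0$. Choose $\chi_1^2+\chi_2^2=1$ with $|\chi_j'|\le C/r$, where $\chi_1=1$ on $[-r/4,r/4]$ and $\chi_1=0$ outside $[-r/2,r/2]$. By (A.1),
$$
\mathcal F_s(\mu)\geq e(s)\langle\chi_1^2,\mu\rangle-\sup_{|x|\geq r/4}|w_s(x)|-C/r^2 .
$$
Hence $|e(s)|\,\mu(|x|>r/2)\le\mathcal F_s(\mu)-e(s)+C/r$, and (3.3) follows.

In model (P), let $\chi$ equal $\sin(\pi x/2)$ on $[0,1]$, $1$ on $[1,r]$, $\cos(\pi(x-r)/2)$ on $[r,r+1]$, and $0$ elsewhere. Put $\chi_j=\chi(\cdot-jr-\tau)$ for $j\in\mathbb Z$, where $\tau$ is uniform on $[0,r]$. Then $\sum_j\chi_j^2=1$, and
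$$
\mathbb E\sum_j\chi_j'(x)^2=\frac{\pi^2}{4r},\qquad0\le\mathbb E\Big[1-\sum_j\chi_j^2(x)\chi_j^2(x')\Big]\le\frac{1+|x-x'|}r .
$$
Indeed, the bracket lies in $[0,1]$, and vanishes unless the segment from $x$ to $x'$ meets one of the intervals $[jr+\tau,jr+\tau+1]$.

Let $\mu_j=\chi_j^2\mu$, and let $M_j\le1$ be its mass. Since $(1+|x|)|w_s(x)|$ is bounded, (A.1) gives
$$
\mathcal F_s(\mu)\geq\mathbb E\sum_j\Big(\frac12\int\big((\chi_j\psi)'\big)^2-\langle w_s*\mu_j,\mu_j\rangle\Big)-\frac Cr .
$$
When $M_j>0$, the $j$-th term is at least $M_j^2\mathcal F_s(\mu_j/M_j)\geq M_j^2e(s)$. Moreover $\sum_jM_j^2\le(\mu\otimes\mu)(|x-x'|\le r+1)$. Since $e(s)<0$, we conclude that
$$
|e(s)|\,(\mu\otimes\mu)(|x-x'|>r+1)\le\mathcal F_s(\mu)-e(s)+C/r .
$$
This implies (3.3).

*Part 3.* In model (P), take a minimizing sequence $\mu_n$ with median zero. By (3.3), $\limsup_n\mu_n(|x|>r)\le2C_0/r$. A subsequence therefore converges weakly to a law $\phi$ with
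$$
\phi(|x|>r)\le2C_0/r. \tag{A.2}
$$
Since $I$ is lower semicontinuous and the interaction term is continuous, $\mathcal F_s(\phi)\le e(s)$. A cutoff argument shows that $e(s)$ is also the infimum of $\mathcal F_s$ without any moment condition. So $\phi$ is a minimizer in this larger class. In model (C), let $\phi$ be the minimizer found in part 1.

In both cases $\psi=\sqrt\phi\in H^1(\mathbb R)$ solves the Euler–Lagrange equation
$$
\psi''=2(E-q)\psi .
$$
In model (C), $q=w_s$ and $E=-e(s)$. In model (P), $q=2w_s*\phi$ and $E=-2e(s)+\frac12\int(\psi')^2$. Thus $1/C_0\le E\le\|q\|_\infty\le2M$.

A nonnegative nonzero solution of this linear equation is positive. The function $g=\psi'/\psi$ satisfies
$$
g'=2(E-q)-g^2\le8M-g^2 .
$$
If $|g|>\sqrt{8M}$ at some point, then $g$ blows up at a finite distance, to the left or to the right. Hence $|g|\le\sqrt{8M}$. It follows that $g'$ and $\psi$ are bounded uniformly in $s$.

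By (H1) and (A.2), $q\le E/2$ outside an interval that does not depend on $s$. There $\psi''\geq\psi/C_0$. Since $\psi$ vanishes at infinity, the maximum principle gives $\psi\le Ce^{-c|x|}$. In particular, the mean of $\phi$ is bounded, and centring $\phi$ preserves all the estimates. ∎

**Proof of Lemma 3.1.** The function $\Lambda$ is continuous and concave, and $\Lambda(\lambda)\le-(1+\lambda)/C_0$. It therefore has a maximizer $\lambda^*$; let $s^*=\lambda^*/(1+\lambda^*)$. If $w=w^0$, then $\Lambda(\lambda)=(1+\lambda)e(1)$ and the claim is clear. Assume $w\neq w^0$. By concavity, it suffices to prove quadratic decay near $\lambda^*$, on each side of $\lambda^*$ that meets $[0,\infty)$.

Fix a side, with sign $\varsigma\in\{-1,1\}$. Let $\lambda_j\to\lambda^*$ from that side, and put $s_j=\lambda_j/(1+\lambda_j)$. Then
$$
\Lambda(\lambda_j)\le\Lambda(\lambda^*)\le(\mathcal F_0+\lambda^*\mathcal F_1)(\phi_{s_j})=\Lambda(\lambda_j)-(\lambda_j-\lambda^*)\mathcal F_1(\phi_{s_j}),
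$$
so $\varsigma\mathcal F_1(\phi_{s_j})\le0$. Write
$$
\mathcal F_1=\mathcal F_s-(1-s)\mathcal N,\qquad\mathcal N(\mu)=\langle(w-w^0)*\mu^\circ,\mu\rangle. \tag{A.3}
$$
By Proposition 3.1(3) and the Arzelà–Ascoli theorem, a subsequence of $\phi_{s_j}$ converges locally uniformly and in $\mathcal W_1$. The limit $\phi$ is positive, decays exponentially, has a Lipschitz logarithm, and is even in model (C). By lower semicontinuity it minimizes $\mathcal F_{s^*}$. Since $e$ and $\mathcal N$ are continuous, (A.3) gives $\varsigma\mathcal F_1(\phi)\le0$.

The function $\varphi=(w-w^0)*\phi^\circ$ is bounded and Lipschitz, and vanishes at infinity. It is not identically zero, because the Fourier transform of $\phi^\circ$ is real analytic and nonzero. Hence it has positive variance under $\phi$. For small $\tau$, consider the density
$$
\phi^\tau=\big(1+\tau(\varphi-\langle\varphi,\phi\rangle)\big)\phi .
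$$
In model (C) it is even, hence centred. In both models, $\mathcal F_{s^*}(\phi^\tau)$ and $\mathcal N(\phi^\tau)$ are smooth in $\tau$, and
$$
\mathcal F_{s^*}(\phi^\tau)=e(s^*)+O(\tau^2),\qquad\mathcal N(\phi^\tau)=\mathcal N(\phi)+c_1\tau+O(\tau^2).
$$
Here $c_1>0$ is the variance of $\varphi$ in model (C), and twice that variance in model (P). If $z=\lambda-\lambda^*$ is small and has sign $\varsigma$, then by (A.3)
$$
\Lambda(\lambda)\le(1+\lambda^*)\mathcal F_{s^*}(\phi^\tau)+z\,\mathcal F_1(\phi^\tau)\le\Lambda(\lambda^*)-(1-s^*)c_1\tau z+C\tau^2 .
$$
Taking for $\tau$ a small positive multiple of $z$ gives $\Lambda(\lambda)\le\Lambda(\lambda^*)-cz^2$. ∎

## References

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[2] V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, American Mathematical Society, 2015.

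[3] T. Bonnemain, T. Gobron and D. Ullmo, *Universal behavior in non stationary mean field games*, arXiv:1907.05374.

[4] T. Bonnemain, T. Gobron and D. Ullmo, *Schrödinger approach to mean field games with negative coordination*, arXiv:2006.01221.

[5] L. Campi, F. Cannerozzi and F. Cartellier, *Coarse correlated equilibria in linear quadratic mean field games and application to an emission abatement game*, arXiv:2311.04162.

[6] L. Campi, F. Cannerozzi and M. Fischer, *Coarse correlated equilibria for continuous time mean field games in open loop strategies*, Electron. J. Probab., 29 (2024).

[7] L. Campi, F. Cannerozzi and I. Tzouanas, *Optimal coarse correlated equilibria in mean field games: linear programming and no-regret learning*, arXiv:2606.20062.

[8] L. Campi and M. Fischer, *Correlated equilibria and mean field games: a simple model*, Math. Oper. Res., 47 (2022).

[9] F. Cannerozzi and G. Ferrari, *Cooperation, correlation and competition in ergodic N-player games and mean-field games of singular controls: a case study*, arXiv:2404.15079.

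[10] P. Cardaliaguet, S. Munoz and A. Porretta, *Free boundary regularity and support propagation in mean field games and optimal transport*, arXiv:2308.00314.

[11] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

[12] R. Dumitrescu, M. Leutscher and P. Tankov, *Control and optimal stopping mean field games: a linear programming approach*, Electron. J. Probab., 26 (2021).

[13] H. Föllmer, *Time reversal on Wiener space*, in Lecture Notes in Math. 1158, Springer, 1986.

[14] R. Hohzaki and A. R. Washburn, *The diesel submarine flaming datum problem*, Military Operations Research, 6(4) (2001), pp. 19–30.

[15] M. Huang, R. P. Malhamé and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst., 6 (2006).

[16] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math., 2 (2007).

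[17] P.-L. Lions, *The concentration-compactness principle in the calculus of variations. The locally compact case, part 1*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 1 (1984).

[18] H. Moulin and J.-P. Vial, *Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon*, Internat. J. Game Theory, 7 (1978).

[19] P. Muller, R. Elie, M. Rowland, M. Laurière, J. Perolat, S. Perrin, M. Geist, G. Piliouras, O. Pietquin and K. Tuyls, *Learning correlated equilibria in mean-field games*, arXiv:2208.10138.

[20] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958).

[21] D. Ullmo, I. Swiecicki and T. Gobron, *Quadratic mean field games*, Phys. Rep., 799 (2019).

[22] A. Yu. Veretennikov, *On strong solutions and explicit formulas for solutions of stochastic integral equations*, Mat. Sb., 111 (1980).
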